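\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\game}{\mathcal{G}}
\newcommand{\bi}{\mathrm{Banzhaf}}
\newcommand{\bs}{\textsc{BeneficialSplit}}
\newcommand{\pp}{\mathrm{PP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\EP}[3]{\begin{center}\small
\begin{tabularx}{0.96\linewidth}{lX}\toprule
\multicolumn{2}{c}{#1}\\\midrule
\textbf{Given:} & #2\\ \textbf{Question:} & #3\\\bottomrule
\end{tabularx}\end{center}}

\title{A Smallest Beneficial Split for the Probabilistic Banzhaf Index
Uses Three or at Least Fifteen Identities}
\author{Claude}
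\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player in a weighted voting game may try to gain power by dividing her
weight among false identities. For the probabilistic Banzhaf index, two
identities never help. Rey and Rothe proved that deciding whether $m$
identities help is $\pp$-hard for every $m\ge3$, by a reduction that uses
only three of them. We determine when more than three are needed for this
index. If a split into at most fourteen identities is beneficial, then some
split into three is beneficial and secures more than a quarter of its gain.
This follows from a formula that holds in all coalitional games. Fourteen is
optimal: with weights $15,7,7$ and quota $22$, the large player needs fifteen
identities, and every $m\ge15$ is the least number needed in some game. For
each $m\ge15$, the splitting problem remains $\pp$-hard under the promise that
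fewer than $m$ identities do not help. With unary weights it is
$\mathrm{W}[1]$-hard in $m$, and the exponent $\Theta(m)$ of exhaustive search
is optimal under the Exponential Time Hypothesis. For the Shapley--Shubik
index there is no gap: every $m\ge2$ is the least number needed in some game.
\end{abstract}

\section{Introduction}

Weighted voting games describe bodies, such as parliaments or shareholder
meetings, in which a proposal passes once the weight of its supporters reaches
a quota. The influence of a member is measured by a power index and is rarely
proportional to her weight. She may therefore profit from appearing under
several names and dividing her weight among them.

Bachrach and Elkind~\cite{BE08} introduced this form of manipulation for the
Shapley--Shubik index, and Aziz and Paterson~\cite{AP09} treated the
normalized Banzhaf index. These papers and their joint journal
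version~\cite{ABEP11} bound the effect of a split into two identities and prove
NP-hardness. For small weights and a fixed number $m$ of identities, they find
a best split by trying all of them. Lasisi and Allan~\cite{LA17} and Gafni et
al.~\cite{GLT21} bound the effect of splits into many identities. For the
probabilistic Banzhaf index~\cite{DS79}, a split into two identities changes
nothing. This property is familiar from axiomatizations of the
index~\cite{Leh88,Now97}, and it makes the splitting problem trivial for
$m=2$~\cite{RR10}. Building on Faliszewski and Hemaspaandra~\cite{FH09}, Rey
and Rothe~\cite{RR13,RR14} showed that the problem is hard for $\pp$,
probabilistic polynomial time, for every $m\ge3$. Kaczmarek and
Rothe~\cite{KR24} have since proved $\mathrm{NP}^{\pp}$-completeness for the
related problem of control by adding players.

The reduction of Rey and Rothe for $m>3$ is their reduction for $m=3$, padded
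with identities of weight zero. Their upper bound, on the other hand, runs
through all $O(W^m)$ ways of dividing the player's weight $W$.\footnote{This
number is polynomial for fixed $m$ if weights are written in unary. The
journal version~\cite{RR14} states the $\pp$ upper bound for prescribed new
weights. We do not use these upper bounds.} Thus their proofs leave open
whether a fourth identity, or any later one, ever turns a negative answer into
a positive one. We are not aware of earlier work on this question.

We answer it completely. Let $L_m$ be the set of pairs of a game and a player
who can raise her probabilistic Banzhaf index with at most $m$ identities. We
prove that
\[
\emptyset=L_2\subsetneq L_3=L_4=\dots=L_{14}\subsetneq L_{15}\subsetneq
L_{16}\subsetneq L_{17}\subsetneq\cdots .
\]
The equalities come from a formula valid in every coalitional game: for
$3\le m\le14$, the gain of an $m$-way split is $4(1-m/2^{m-1})$ times an average
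of the gains of the three-way splits obtained by grouping its identities
(Theorem~\ref{thm:average}). In this range, $O(W^2)$ comparisons can replace the
enumeration of $\Theta(W^{m-1})$ splits. The strict inclusions come from
explicit games (Theorem~\ref{thm:spectrum}). The same games are asymptotically
extremal for the gain of a player who cannot profit from few identities. If
three identities do not help her, then $m$ identities can multiply her power
by $(1/3+o(1))\sqrt{2m/\pi}$ and by no more (Theorem~\ref{thm:ratio}).

Two lower bounds follow for the same index. The hardness theorem of Rey and
Rothe holds without padding for every $m\ge15$, whereas padding is unavoidable
for $4\le m\le14$ (Theorem~\ref{thm:pp}). Under the Exponential Time Hypothesis,
no algorithm for unary weights has an exponent sublinear in $m$
(Theorem~\ref{thm:eth}). For comparison, we show that the Shapley--Shubik index
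has no such gap (Theorem~\ref{thm:shapley}).

\section{Preliminaries}

A \emph{coalitional game} $\game=(N,v)$ has a finite set $N$ of players and a
real function $v$ on the subsets of $N$ with $v(\emptyset)=0$. The
\emph{probabilistic Banzhaf index} of $i\in N$ is
\[
\bi(\game,i)=\frac1{2^{|N|-1}}\sum_{C\subseteq N\setminus\{i\}}
\bigl(v(C\cup\{i\})-v(C)\bigr).
\]
The \emph{Shapley--Shubik index} is the same sum with the coefficient
$|C|!\,(|N|-1-|C|)!/|N|!$ in place of $1/2^{|N|-1}$. A \emph{weighted voting
game} (WVG) $(w_1,\dots,w_n;\,q)$ has nonnegative integer weights and an integer
quota $0<q\le\sum_iw_i$. Here $v(C)=1$ if $w(C)=\sum_{i\in C}w_i\ge q$, and
$v(C)=0$ otherwise.

For a nonempty coalition $T$, the game $\game_{\&T}$ replaces $T$ by one player
$\&T$, whose presence in a coalition counts as the presence of all of $T$. We
write
\[
\Gamma(\game,T)=\sum_{j\in T}\bi(\game,j)-\bi(\game_{\&T},\&T)
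\]
for the \emph{gain} that $\&T$ obtains by acting as the separate players in
$T$. If $\pi$ is a partition of $T$, then $\game_\pi$ is the game in which each
block has been merged. We regard $\pi$ as a coalition of $\game_\pi$.

A \emph{split} of a player of weight $W$ in a WVG is a tuple
$a=(a_1,\dots,a_m)$ of nonnegative integers with sum $W$. She is replaced by $m$
\emph{identities} with these weights, and the quota stays the same. We put
$a(S)=\sum_{j\in S}a_j$. The split is \emph{beneficial} if the total index of
the identities exceeds her original index. An identity of weight zero has index
zero and does not affect other indices, so it may be added or omitted. The
\emph{size} of a split is its number of positive parts. The \emph{unit split}
is $(1,\dots,1)$.

\EP{$\bi$-$m$-$\bs$}{A WVG $\game$ and a player $i$.}{Does $i$ have a split of
size at most $m$ that is beneficial for the probabilistic Banzhaf index?}

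In $\bi$-$\bs$, the number $m$ is part of the input. Our reductions start from
two problems. The first is $\pp$-hard by \cite[Corollary~3.2 and
Lemma~3.3]{RR13}.

\EP{\textsc{Compare-\#SubsetSum-R}}{Positive integers $d_1,\dots,d_n$ with sum
$\alpha$, and targets $1\le q_1,q_2\le\alpha-1$.}{Do more subsequences sum to
$q_1$ than to $q_2$?}

The second is \textsc{Clique}, which asks whether a graph with $p$ vertices has
a clique of size $k$. It is $\mathrm{W}[1]$-hard in $k$~\cite{DF95}. Unless the
Exponential Time Hypothesis (ETH) fails, it cannot be solved in time
$g(k)p^{o(k)}$ for any computable $g$~\cite{CHKX06}.

When $m$ identities are under discussion, $S$ denotes a uniformly random set of
them. We let $\sigma_j=1$ if $j\in S$ and $\sigma_j=-1$ otherwise, and we put
$Z=\sum_j\sigma_j=2|S|-m$. Two constants will recur:
\[
\eps_m=\frac m{2^{m-1}},\qquad
\mu_m=\E|Z|=\frac m{2^{m-1}}\binom{m-1}{\lfloor(m-1)/2\rfloor}.
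\]
They are the total Banzhaf indices of $m$ players under unanimity and under
majority, respectively (see~\cite{DS79}). The formula for $\mu_m$ gives
\begin{equation}\label{eq:mu}
\mu_{2j}=\mu_{2j-1},\qquad \mu_{2j+1}=\frac{2j+1}{2j}\,\mu_{2j},\qquad
\mu_m\sim\sqrt{2m/\pi}.
\end{equation}
Note that $\mu_{14}=3003/1024<3<6435/2048=\mu_{15}$.

\section{The Size of a Smallest Beneficial Split}

We treat the probabilistic Banzhaf index first. Until
Section~\ref{sec:shapley}, and again in Section~\ref{sec:hard}, the word
``beneficial'' refers to this index.

\subsection{The Probabilistic Banzhaf Power Index}

Fix a coalitional game $\game=(N,v)$ and a coalition $T$ of $m$ players. For
$S\subseteq T$, let $P(S)$ be the average of $v(C\cup S)$ over all
$C\subseteq N\setminus T$. Then $\beta=P(T)-P(\emptyset)$ is the index of $\&T$
in $\game_{\&T}$. Define
\[
f(S)=\tfrac12\bigl(P(S)-P(\emptyset)+P(T)-P(T\setminus S)\bigr),
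\qquad
h_k=\E\bigl[f(S)\bigm||S|=k\bigr]-\frac{k\beta}m .
\]
We have $f(\emptyset)=0$ and $f(S)+f(T\setminus S)=\beta$. Hence $h_0=0$ and
$h_{m-k}=-h_k$.

\begin{lemma}\label{lem:formula}
It holds that $\sum_{j\in T}\bi(\game,j)=2\,\E[Zf(S)]$ and
\begin{equation}\label{eq:gain}
\Gamma(\game,T)=-\frac m{2^{m-2}}\sum_{1\le k<m/2}c_kh_k,
\qquad\text{where } c_k=\frac{m-2k}m\binom mk .
\end{equation}
\end{lemma}

\begin{proof}
The index of $j\in T$ is
$\E[P(S\cup\{j\})-P(S\setminus\{j\})]=2\,\E[\sigma_jP(S)]$, so the indices sum
to $2\,\E[ZP(S)]$. Complementing $S$ changes the sign of $Z$, and $\E[Z]=0$.
Therefore $\E[ZP(S)]=\E[Zf(S)]$, which proves the first claim.

Since $2\,\E[Z|S|]=\E[Z^2]=m$, subtracting $\beta$ gives
$\Gamma(\game,T)=2^{1-m}\sum_{k=0}^m\binom mk(2k-m)h_k$. The terms for $k$ and
$m-k$ are equal, and those for $k=0$ and $k=m/2$ vanish.
\end{proof}

For $m\le2$ the sum in~\eqref{eq:gain} is empty, which recovers the neutrality
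of two-way splits. For $m=3$ the gain is $\frac12(\beta-\sum_jf(\{j\}))$.
Applied to $\game_\pi$ for a partition $\pi=\{B_1,B_2,B_3\}$ of $T$, this reads
\begin{equation}\label{eq:three}
\Gamma(\game_\pi,\pi)=\tfrac12\bigl(\beta-f(B_1)-f(B_2)-f(B_3)\bigr).
\end{equation}
We now express the gain of up to fourteen players through such three-way gains.

\begin{theorem}\label{thm:average}
For each $m$ with $3\le m\le14$, there is a probability distribution on the
partitions $\pi$ of an $m$-element set into three nonempty blocks such that,
for every coalitional game $\game$ and every coalition $T$ of $m$ players,
\[
\Gamma(\game,T)=4(1-\eps_m)\,\E_\pi\bigl[\Gamma(\game_\pi,\pi)\bigr].
\]
\end{theorem}

\begin{proof}
Write $[k_1,\dots,k_r]$ for a partition of the integer $m$ into parts smaller
than $m/2$, so that $r\ge3$. Identify it with the vector whose $k$th entry is
the number of parts equal to $k$. Table~\ref{tab:cert} writes
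$c=(c_k)_{1\le k<m/2}$ as a nonnegative combination of such vectors plus a
remainder. In each row the remainder is nonnegative and is supported on
divisors $k$ of $m$. It is therefore a nonnegative combination of the
partitions $[k,\dots,k]$. Altogether,
\begin{equation}\label{eq:cone}
c=\sum_\lambda y_\lambda\,\lambda\qquad\text{with all }y_\lambda\ge0,
\end{equation}
where $\lambda$ ranges over these partitions of $m$.

\begin{table}[t]
\centering\footnotesize
\begin{tabularx}{\linewidth}{rl>{\raggedright\arraybackslash}Xl}
\toprule
$m$ & $c=(c_1,c_2,\dots)$ & partitions of $m$ & remainder\\
\midrule
3 & $(1)$ & none & $(1)$\\
4 & $(2)$ & none & $(2)$\\
5 & $(3,2)$ & $[1,2,2]$ & $(2,0)$\\
6 & $(4,5)$ & none & $(4,5)$\\
7 & $(5,9,5)$ & $4[2,2,3]+[1,1,2,3]$ & $(3,0,0)$\\
8 & $(6,14,14)$ & $7[2,3,3]$ & $(6,7,0)$\\
9 & $(7,20,28,14)$ & $14[2,3,4]+2[2,2,2,3]$ & $(7,0,12,0)$\\
10 & $(8,27,48,42)$ & $24[3,3,4]+9[2,4,4]$ & $(8,18,0,0)$\\
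11 & $(9,35,75,90,42)$ &
$30[2,4,5]+12[3,3,5]+30[3,4,4]+5[2,3,3,3]+2[1,1,3,3,3]$ & $(5,0,0,0,0)$\\
12 & $(10,44,110,165,132)$ & $110[3,4,5]+11[2,5,5]$ & $(10,33,0,55,0)$\\
13 & $(11,54,154,275,297,132)$ &
$54[2,5,6]+78[3,4,6]+76[3,5,5]+91[4,4,5]+5[1,4,4,4]$ & $(6,0,0,0,0,0)$\\
14 & $(12,65,208,429,572,429)$ &
$208[3,5,6]+182[4,5,5]+119[4,4,6]+51[2,6,6]+3[2,4,4,4]$ & $(12,11,0,0,0,0)$\\
\bottomrule
\end{tabularx}
\caption{In each row, the second column is the sum of the last two.}
\label{tab:cert}
\end{table}

Let $\lambda=[k_1,\dots,k_r]$ and $K_i=k_1+\dots+k_i$. Since
$h_{m-K_i}=-h_{K_i}$, the following sum telescopes:
\[
\sum_{i=2}^{r-1}\bigl(h_{K_{i-1}}+h_{k_i}+h_{m-K_i}\bigr)
=h_{k_1}+\dots+h_{k_r}.
\]
Each of the $r-2$ brackets has the form $h_x+h_y+h_z$ with positive integers
$x+y+z=m$. By~\eqref{eq:three}, such a bracket equals
$-2\,\E[\Gamma(\game_\pi,\pi)]$ for a uniformly random partition $\pi$ with
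block sizes $x,y,z$. So~\eqref{eq:cone} yields
\[
\sum_kc_kh_k=-2\kappa\,\E_\pi[\Gamma(\game_\pi,\pi)]
\]
for a distribution that depends only on $m$. Here
$\kappa=\sum_\lambda y_\lambda(r_\lambda-2)$, and $r_\lambda$ is the number of
parts of $\lambda$.

Counting the parts in~\eqref{eq:cone}, and then adding up their sizes, gives
$\sum_\lambda y_\lambda r_\lambda=\sum_kc_k$ and
$m\sum_\lambda y_\lambda=\sum_kkc_k$. Using $\E[Z^2]=m$, we obtain
\[
\kappa=\sum_{1\le k<m/2}\frac{m-2k}m\,c_k
=\frac1{m^2}\sum_{1\le k<m/2}\binom mk(m-2k)^2=\frac{2^{m-1}-m}m .
\]
Substitution into~\eqref{eq:gain} gives the factor
$2^{3-m}m\kappa=4(1-\eps_m)$.
\end{proof}

The theorem applies to merging as well. If between three and fourteen players
gain by merging, then they can be grouped into three blocs that, once formed,
still gain by merging.

We now specialize to WVGs. Call $F\colon\{0,\dots,W\}\to\mathbb{Q}$ a
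\emph{profile} if $F(0)=0$ and $F(x)+F(W-x)=1$ for all $x$. For a split $a$ of
$W$, put
\[
R_F(a)=2\,\E[Z\,F(a(S))].
\]
Consider a player of weight $W$. Let $P(x)$ be the probability that
$x+w(C)\ge q$ for a uniformly random coalition $C$ of the other players. Her
index is $\beta=P(W)-P(0)$. If $\beta=0$, then $P$ is constant on
$\{0,\dots,W\}$ and no split is beneficial. Otherwise, \emph{her profile} is the
nondecreasing profile
\[
F(x)=\frac{P(x)-P(0)+P(W)-P(W-x)}{2\beta}.
\]
By Lemma~\ref{lem:formula}, the split $a$ multiplies her total index by exactly
$R_F(a)$. Every nondecreasing profile arises in this way.

\begin{lemma}\label{lem:realize}
Let $F$ be a nondecreasing profile whose values have common denominator $L$.
Then $F$ is the profile of a player of weight $W$ in a WVG with $L$ other
players, quota $2W+1$, and weights at most $2W$.
\end{lemma}

\begin{proof}
For $1\le t\le W$, take $L(F(t)-F(t-1))$ players of weight $2W+1-t$. Any two of
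them win together, and weight $W$ alone loses. Hence
$P(x)-P(0)=2^{-L}LF(x)$, and the player's profile is
$\frac12(F(x)+1-F(W-x))=F(x)$.
\end{proof}

Let $g_m\ge0$ denote a player's largest gain from a split of size at most $m$.

\begin{corollary}\label{cor:collapse}
Let $3\le m\le14$. For every player in every WVG,
\[
g_3\le g_m\le4(1-\eps_m)\,g_3 ,
\]
and the factor $4(1-\eps_m)$ is optimal. In particular, the problems
$\bi$-$m$-$\bs$ for $3\le m\le14$ all coincide. A player with profile $F$ gives
a no-instance if and only if $F$ is subadditive, that is,
\[
F(x+y)\le F(x)+F(y)\qquad\text{whenever }x+y\le W.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:average} to the identities of a split of size $\ell$
with $3\le\ell\le m$. Grouping them into three blocks gives a split of size
three, and $\eps_\ell\ge\eps_m$. This proves the inequalities.
By~\eqref{eq:three},
\[
R_F(x,y,W-x-y)-1=\tfrac12\bigl(F(x+y)-F(x)-F(y)\bigr),
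\]
which proves the characterization.

For optimality, let $W=m$ and $F(x)=(x-1)/(m-2)$ for $0<x<m$, and apply
Lemma~\ref{lem:realize}. All splits of size three have the same positive gain,
since $R_F=1+1/(2m-4)$ for each of them. By Theorem~\ref{thm:average}, the unit
split gains exactly $4(1-\eps_m)$ times as much.
\end{proof}

The usual dynamic program computes $F$ with $O(nq)$ arithmetic operations. A
further $O(W^2)$ operations then decide all twelve problems and find a best
three-way split. Subadditivity together with $F(x)+F(W-x)=1$ is also the type
of condition that describes Gomory's corner polyhedra~\cite{Gom69}, although we
need no result from that theory.

At fifteen identities the characterization fails, even with three players.

\begin{example}
In the WVG $(15,7,7;\,22)$, the first player has index $3/4$. Her profile is
$1/3$ on $\{1,\dots,7\}$ and $2/3$ on $\{8,\dots,14\}$. It is subadditive, so no
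split into at most fourteen identities is beneficial. After the unit split, an
identity is pivotal when joining seven other identities and both players of
weight $7$, or all fourteen other identities and one player of weight $7$. The
total index is
\[
15\cdot\frac{\binom{14}7+2}{2^{16}}=\frac{25755}{32768}>0.785>\frac34 .
\]
\end{example}

To generalize this example, let $W=m\ge3$ and $0\le\theta\le1$. Define
$F_\theta(0)=0$, $F_\theta(m)=1$, and
\[
F_\theta(x)=\tfrac12+\tfrac\theta2\sgn(2x-m)\qquad(0<x<m).
\]
For rational $\theta$, Lemma~\ref{lem:realize} applies. Write $R_\theta$ for
$R_{F_\theta}$, and put
\[
\theta_\ell=\frac{1-\eps_\ell}{\mu_\ell-\eps_\ell}\in(0,1)\qquad(\ell\ge3).
\]
Let $a$ consist of $\ell\ge3$ positive parts. Then $a(S)\in\{0,m\}$ only when
$S$ is empty or full, and these two sets contribute $\eps_\ell$ to $\E|Z|$.
Thus
\begin{equation}\label{eq:step}
R_\theta(a)=(1-\theta)\eps_\ell+\theta\,\E[Z\sgn(2a(S)-m)]
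\le1+(\theta-\theta_\ell)(\mu_\ell-\eps_\ell),
\end{equation}
with equality for the unit split. We need to compare the numbers $\theta_\ell$.

\begin{lemma}\label{lem:theta}
\begin{enumerate}
\item[(a)] $\theta_3=1/3$, and $\theta_\ell\ge1/3$ for $3\le\ell\le14$.
\item[(b)] Let $m\ge15$ and $3\le\ell<m$. Then $\theta_m<\theta_\ell$, unless
$m$ is even and $\ell=m-1$, in which case $\theta_\ell<\theta_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\eps_3=3/4$ and $\mu_3=3/2$, so $\theta_3=1/3$. Take $W=\ell$ and
$\theta=1/3$. By~\eqref{eq:step}, no split of size three is beneficial. By
Corollary~\ref{cor:collapse}, neither is the unit split, so
$\theta_\ell\ge1/3$.

(b) For all $j\ge3$,
\begin{equation}\label{eq:theta}
(1-\eps_j)/\mu_j\le\theta_j\le1/\mu_j .
\end{equation}
In particular, $\theta_m\le1/\mu_{15}<1/3$, which settles the case
$\ell\le14$. Let $\ell\ge15$, so that $\eps_\ell<1/(\ell+2)$. Outside the
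exceptional case, there is an odd integer in $\{\ell+1,\dots,m\}$, and
\eqref{eq:mu} gives $\mu_m\ge\frac{\ell+2}{\ell+1}\mu_\ell$. Hence
\[
\theta_\ell>\frac{\ell+1}{(\ell+2)\mu_\ell}\ge\frac1{\mu_m}\ge\theta_m .
\]
In the exceptional case, $\mu_\ell=\mu_m>1$ and $\eps_\ell>\eps_m$, so
$\theta_\ell<\theta_m$.
\end{proof}

\begin{lemma}\label{lem:critical}
For every $m\ge15$ there is a rational $\eta>0$ such that the following holds
for $W=m$ and all $\theta\in[\theta_m-\eta,\theta_m+\eta]\subseteq(0,1)$. Every
split $a$ of size less than $m$ has $R_\theta(a)\le1$, and the unit split has
$R_\theta>1$ if and only if $\theta>\theta_m$.
\end{lemma}

\begin{proof}
The claim about the unit split is the equality case of~\eqref{eq:step}. Splits
of size at most two have $R_\theta=1$. There are finitely many other splits,
and $R_\theta(a)$ is continuous in $\theta$. So it suffices to show that
$R_{\theta_m}(a)<1$ for every split $a$ of size $\ell$ with $3\le\ell<m$.

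This follows from~\eqref{eq:step} and Lemma~\ref{lem:theta}, unless $m$ is even
and $\ell=m-1$. In that case $a=(2,1,\dots,1)$ up to order, $Z$ is odd, and
$2a(S)-m=Z+\sigma_1$. This number has the sign of $Z$ unless $Z=-\sigma_1$, when
it is zero. The latter event has probability
$\tau=\binom{m-2}{m/2}/2^{m-2}$. Therefore
$\E[Z\sgn(2a(S)-m)]=\mu_{m-1}-\tau=\mu_m-\tau$, and
\[
R_{\theta_m}(a)-1=(1-\theta_m)(\eps_{m-1}-\eps_m)-\theta_m\tau
<\frac{m-1-\theta_m\binom{m-2}{m/2}}{2^{m-2}} .
\]
By~\eqref{eq:theta}, $\theta_m\ge1/(2m)$. For $m\ge16$ we also have
$\binom{m-2}{m/2}\ge\binom{m-2}4\ge2m(m-1)$. Hence $R_{\theta_m}(a)<1$.
\end{proof}

We can now determine the possible sizes.

\begin{theorem}\label{thm:spectrum}
For the probabilistic Banzhaf index, an integer $m$ is the size of a smallest
beneficial split of some player in some WVG if and only if $m=3$ or $m\ge15$.
\end{theorem}

\begin{proof}
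Sizes one and two are excluded by Lemma~\ref{lem:formula}, and sizes $4$ to
$14$ by Corollary~\ref{cor:collapse}. Size three occurs in the proof of that
corollary. For $m\ge15$, apply Lemma~\ref{lem:realize} to the profile
$F_{\theta_m+\eta}$ of Lemma~\ref{lem:critical}.
\end{proof}

Next we ask how much a player can gain if few identities do not help her. Let
$\rho_k(m)$ be the supremum of $R_F(a)$, where $F$ is the profile of a player
with no beneficial split of size at most $k$, and $a$ is a split of size at
most $m$. Without the condition on the player, the supremum would be $\mu_m$.

\begin{theorem}\label{thm:ratio}
For every fixed $k\ge3$, as $m\to\infty$,
\[
\rho_k(m)=\theta_k^*\,\mu_m+o(1).
\]
Here $\theta_k^*=1/3$ for $k\le14$. For $k\ge15$, $\theta_k^*=\theta_\ell$,
where $\ell$ is the largest odd integer not exceeding $k$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:theta}, $\theta_k^*=\min_{3\le\ell\le k}\theta_\ell$, and the
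minimum is attained at an odd $\ell$. Fix this $\ell$.

For the lower bound, take $W=m$ and the profile $F_{\theta_k^*}$.
By~\eqref{eq:step}, no split of size at most $k$ is beneficial, while the unit
split has $R=\eps_m+\theta_k^*(\mu_m-\eps_m)\ge\theta_k^*\mu_m$.

For the upper bound, pad $a$ with zeros to exactly $m$ parts. Let $H_j$ be the
average of $F(a(S))$ over $|S|=j$. Then $H_j$ is nondecreasing, $H_0=0$, and
$H_{m-j}=1-H_j$. Pairing $j$ with $m-j$ gives
\begin{equation}\label{eq:layers}
R_F(a)=\sum_{0\le j<m/2}\omega_{m,j}(1-2H_j),\qquad
\omega_{m,j}=\frac{m-2j}{2^{m-1}}\binom mj ,
\end{equation}
where $\omega_{m,0}=\eps_m$ and $\sum_{j<m/2}\omega_{m,j}=\mu_m$.

Group the identities uniformly at random into $\ell$ blocks of fixed sizes, each
at most $\lceil m/\ell\rceil$. A given union of fewer than $\ell/2$ blocks is a
uniformly random set of some fixed size, and this size is at most
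\[
j_0=\frac{\ell-1}2\Bigl\lceil\frac m\ell\Bigr\rceil
\le\frac m2-\frac m{2\ell}+\frac\ell2 .
\]
No grouped split is beneficial. Averaging~\eqref{eq:layers} for these
$\ell$-part splits yields
\[
1\ge\eps_\ell+(\mu_\ell-\eps_\ell)(1-2H_{j_0}).
\]
So $1-2H_j\le\theta_\ell$ for all $j\ge j_0$, and~\eqref{eq:layers} gives
\[
R_F(a)\le\theta_\ell\mu_m+\sum_{j<j_0}\omega_{m,j}
\le\theta_\ell\mu_m+2m\Pr\bigl[|S|<j_0\bigr].
\]
The last term does not depend on the game. By Hoeffding's inequality it tends
to zero.
\end{proof}

\subsection{The Shapley--Shubik Power Index}\label{sec:shapley}

For the Shapley--Shubik index, each additional identity can be the decisive
one.

\begin{theorem}\label{thm:shapley}
For every $m\ge2$, there is a WVG with a player whose smallest beneficial split
for the Shapley--Shubik index has size $m$.
\end{theorem}

\begin{proof}
Let the player have weight $m$, and let the quota be $2m+1$. Of the $n$ other
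players, two have weight $2m$, another $2m-3$ have weight $m+1$, and the rest
have weight $2m+1$.

After a split into $\ell$ positive parts, an identity is pivotal for two kinds
of coalitions only. The first consists of a single player of weight $2m$. The
second consists of one player of weight $m+1$ and all remaining identities. The
total index of the identities is therefore
\[
\frac{2\ell}{(n+\ell)(n+\ell-1)}
+(2m-3)\,\ell\,\frac{\ell!\,(n-1)!}{(n+\ell)!}.
\]
As $n\to\infty$, this quantity multiplied by $n^2$ tends to $2m-1$ for $\ell=1$
and to $2\ell$ for $2\le\ell\le m$. For large $n$, a split is thus beneficial
exactly if $\ell=m$.
\end{proof}

\section{Splitting is Hard Even if Fewer Identities Do Not Help}
\label{sec:hard}

We return to the probabilistic Banzhaf index and show that the last identity
alone can carry the computational difficulty. The first result strengthens the
lower bound in \cite[Theorem~3.7]{RR13}.

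\begin{theorem}\label{thm:pp}
Consider $\bi$-$m$-$\bs$ under the promise that the player has no beneficial
split of size less than $m$. For $4\le m\le14$, every such instance is a
no-instance. For each $m\ge15$, the problem is $\pp$-hard, even if the player
has weight $m$.
\end{theorem}

\begin{proof}
The first claim follows from Corollary~\ref{cor:collapse}. Fix $m\ge15$, and
let $\eta$ be as in Lemma~\ref{lem:critical}. Put $G_1=F_{\theta_m+\eta}$ and
$G_2=F_{\theta_m-\eta}$, and let $L$ be a common denominator of their values.

Given an instance of \textsc{Compare-\#SubsetSum-R}, let $X_s$ be the number of
subsequences with sum $q_s$, for $s\in\{1,2\}$. Construct a WVG with quota
$q=2m(\alpha+1)+1$ and the following players:
\begin{itemize}
\item the splitting player, of weight $m$;
\item players of weights $md_1,\dots,md_n$;
\item for each $s\in\{1,2\}$ and $1\le t\le m$, exactly $L(G_s(t)-G_s(t-1))$
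\emph{selectors} of weight $q-t-mq_s$.
\end{itemize}
This takes polynomial time. Any two selectors win together, and every coalition
without a selector loses.

A coalition of one selector of type $(s,t)$ and a subsequence with sum $d$ has
weight $q-t+m(d-q_s)$. If $d>q_s$, it already wins. If $d<q_s$, it loses even
with additional weight $m$. If $d=q_s$, it wins with additional weight $x$
exactly when $x\ge t$. Thus $P(x)-P(0)$ is a fixed positive multiple of
$X_1G_1(x)+X_2G_2(x)$.

If $X_1=X_2=0$, no split is beneficial. Otherwise the player's profile is
$F_\theta$ with
\[
\theta=\theta_m+\eta\,\frac{X_1-X_2}{X_1+X_2}.
\]
By Lemma~\ref{lem:critical}, the promise holds, and a beneficial split exists if
and only if $X_1>X_2$.
\end{proof}

With unary weights, exhaustive search solves $\bi$-$\bs$ in time $|I|^{O(m)}$,
where $|I|$ is the length of the input. Corollary~\ref{cor:collapse} makes the
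exponent independent of $m$ up to fourteen. We show that under ETH it must
eventually grow linearly. The proof repeats the profile $F_\theta$
periodically, which forces a beneficial split to have exactly $m$ parts, all in
one residue class. Single identities and pairs can then be recognized from
their weight. Vertices are encoded by a Sidon set, a standard device; ours is a
variant of the quadratic construction of Erd\H{o}s and Tur\'an~\cite{ET41}.

\begin{theorem}\label{thm:eth}
With weights written in unary, $\bi$-$\bs$ is $\mathrm{W}[1]$-hard with
parameter $m$. Unless ETH fails, it cannot be solved in time $g(m)|I|^{o(m)}$
for any computable $g$. Both statements hold under the promise that no split
of size less than $m$ is beneficial.
\end{theorem}

\begin{proof}
Given a \textsc{Clique} instance with parameter $k$, let $m$ be the least odd
integer with $m\ge\max\{15,k+1\}$. After adding $m-1-k$ universal vertices, we
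are looking for a clique of size $m-1$ in a graph with vertices $1,\dots,p$.

\emph{Encoding the graph.} Let $z_u=u+2pu^2$. The sum $z_u+z_{u'}$ determines
$u+u'\in\{2,\dots,2p\}$ by its residue modulo $2p$. It then determines
$u^2+u'^2$, and hence the multiset $\{u,u'\}$. Put $b=2mz_p$. Call an integer
$y$ \emph{$1$-legal} if $y>b/2$ or $y=z_u$ for a vertex $u$. Call it
\emph{$2$-legal} if $y>b/2$ or $y=z_u+z_{u'}$ for an edge $\{u,u'\}$. A tuple
$(b_1,\dots,b_m)$ of nonnegative integers with sum $b$ is \emph{legal} if all
$b_j$ are $1$-legal and all $b_j+b_{j'}$ with $j\ne j'$ are $2$-legal.

A clique of size $m-1$ gives a legal tuple: take the numbers $z_u$ of its
vertices and the remainder, which is at least $(m+1)z_p>b/2$. Conversely, at
most one entry of a legal tuple exceeds $b/2$. The others are vertex numbers
whose pairwise sums are at most $2z_p\le b/2$. They therefore describe a clique
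of size at least $m-1$.

\emph{Forcing the shape of the split.} Let $D=m^2+1$ and $W=m+Db$. Call a split
of $W$ \emph{regular} if it has exactly $m$ parts and each has the form
$a_j=1+Db_j$. For $0\le x\le W$, write $x=r+Dy$ with $0\le r<D$, and define
\[
\chi(x)=\begin{cases}\sgn(2r-m)&\text{if }r\le m,\\0&\text{otherwise.}\end{cases}
\]
Then $\chi(W-x)=-\chi(x)$ and $\chi(W)=1$. For a split $a$ with $\ell$ positive
parts, where $3\le\ell\le m$, put
\[
R_0(a)=(1-\theta_m)\eps_\ell+\theta_m\,\E[Z\chi(a(S))].
\]
If $a$ is regular, then $\chi(a(S))=\sgn Z$ for all $S$, so $R_0(a)=1$. If
$\ell<m$, then as in~\eqref{eq:step},
$R_0(a)\le1-(\theta_\ell-\theta_m)(\mu_\ell-\eps_\ell)$. This bound is less than
$1$ by Lemma~\ref{lem:theta}, because $m$ is odd.

Now let $\ell=m$, and suppose that $\chi(a(S))=\sgn Z$ for all $S$. Since $Z$ is
never zero, the residue $r_j$ of each $a_j$ modulo $D$ lies in $\{0,\dots,m\}$.
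The sum of the $r_j$ is less than $D$ and congruent to $m$, so it equals $m$. If
$r_j=0$, then adding $j$ to a set of $(m-1)/2$ other identities changes
$\sgn Z$ but not $\chi(a(S))$, a contradiction. So all $r_j$ equal $1$, and $a$
is regular. Consequently, a nonregular split of size $m$ has
$\chi(a(S))\ne\sgn Z$ for some $S$, and thus $R_0(a)\le1-\theta_m2^{-m}$.

We have obtained a rational $\delta$ with $0<\delta\le2^{-m}$, computable from
$m$ alone, such that $R_0(a)\le1-\delta$ for all nonregular splits with
$3\le\ell\le m$.

\emph{Testing the tuple.} With $x=r+Dy$ as above, let $\psi(x)=1$ if
$r\in\{1,2\}$ and $y$ is not $r$-legal. Let $\psi(x)=-\psi(W-x)$ if
$r\in\{m-2,m-1\}$, and let $\psi(x)=0$ in all other cases. Then
$\psi(W-x)=-\psi(x)$ for all $x$.

For a regular split, $a(S)=|S|+D\sum_{j\in S}b_j$. Hence $Z\psi(a(S))\le0$ for
every $S$. The expectation $\E[Z\psi(a(S))]$ is zero if $(b_1,\dots,b_m)$ is
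legal, and it is at most $-2^{-m}$ otherwise.

Set $\gamma=\delta/(4m)$ and $\xi=\gamma/(2^{m+1}m)$. Define a profile by
$F(0)=0$, $F(W)=1$, and
\[
F(x)=\tfrac12\bigl(1+(\theta_m+\xi)\chi(x)+\gamma\psi(x)\bigr)\qquad(0<x<W).
\]
Its values lie in $[0,1]$ and have a common denominator $L$ computable from $m$
alone. For a split with $\ell$ positive parts, $3\le\ell\le m$, we have
\[
R_F(a)=R_0(a)+\xi\bigl(\E[Z\chi(a(S))]-\eps_\ell\bigr)+\gamma\,\E[Z\psi(a(S))].
\]
There are three cases.
\begin{itemize}
\item If $a$ is not regular, then $R_F(a)\le1-\delta+\xi m+\gamma m<1$.
\item If $a$ is regular and its tuple is not legal, then
$R_F(a)\le1+\xi m-\gamma2^{-m}<1$.
\item If $a$ is regular and its tuple is legal, then
$R_F(a)=1+\xi(\mu_m-\eps_m)>1$.
\end{itemize}

\emph{Constructing the game.} The profile $F'(x)=(F(x)+x)/(W+1)$ is
nondecreasing. Since $2\,\E[Z\,a(S)]=W$, we have
$R_{F'}(a)-1=(R_F(a)-1)/(W+1)$. Lemma~\ref{lem:realize} turns $F'$ into a WVG
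with $L(W+1)+1$ players and weights at most $2W$. Splits of size at most two are
never beneficial. By the three cases above, the promise holds, and a beneficial
split of size $m$ exists if and only if the graph has the desired clique.

As $W=O(m^3p^3)$, the unary instance has size $g'(m)p^{O(1)}$ for a computable
$g'$, and it can be written down within such a time bound. Finally, $m=k+O(1)$,
so both lower bounds for \textsc{Clique} carry over.
\end{proof}

\section{Conclusions and Open Questions}

For the probabilistic Banzhaf index, we have determined which numbers of false
identities can be necessary for a gain. The splitting problems of Rey and Rothe
for $3\le m\le14$ are one and the same problem, a test for subadditivity. The
reason is an averaging formula that holds in every coalitional game. From
fifteen on, each identity gives a strictly larger set of yes-instances, and
recognizing the new instances is $\pp$-hard. Under ETH, the enumeration of
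splits can be improved by at most a constant factor in the exponent for large
$m$, even with unary weights.

Several questions remain open. We have not determined the possible sizes of a
smallest beneficial split for the normalized Banzhaf index, where a split also
changes the normalizing sum. Theorem~\ref{thm:ratio} is asymptotic, and it would
be interesting to know $\rho_3(m)$ exactly for every $m\ge15$. Finally, given the
profile, $O(W^2)$ operations decide the problem for fourteen identities. How
many are needed for fifteen?

\end{document}
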